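# LEAST SQUARES ESTIMATORS OF THE MODE IN MULTIVARIATE UNIMODAL REGRESSION: A TRANSITION AT DIMENSION FOUR

Claude

*Autonomous unpublished manuscript*

We study the nonparametric least squares estimator of the interior mode of a quasiconcave regression function of $d$ variables that falls off like the $s$th power of the distance from its mode. The errors are iid, and the design density is bounded above and below on a convex body. For $d=2,3$ and errors with exponential tails, the estimator attains the rate $n^{-1/(2s+d)}$, which is minimax for normal errors, almost surely and up to a logarithmic factor. For $d\ge4$ and errors with sufficiently many moments, its error is almost surely at most of the larger order $n^{-2/(2d+(d+1)s)}$, and this order is exact at a fixed, sufficiently skewed peak. At elliptical peaks with $d\ge4$ and a design density continuous at the mode, the error is of smaller order in probability, and the spike of the fitted function has an explicit nonrandom limit shape.

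*AMS subject classifications.* Primary 62G08; secondary 62G20, 60D05.

*Key words and phrases.* Least squares estimation, mode, quasiconcave regression, convergence rate, affine surface area.

## 1. Introduction.

Let the observations follow the model

$$Y_i=f_0(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the design points lie in a convex body $\mathcal X\subset\mathbb R^d$, $d\ge2$, and both the unimodal function $f_0$ and its mode $m_0$ are unknown. Here unimodal means quasiconcave: every set $\{f\ge t\}$ is convex. Write $\mathscr F(m)$ for the class of unimodal functions that attain their maximum at $m$. The nonparametric least squares estimator (NPLSE) of the mode is

$$\widehat m_n=X_{\widehat j},\qquad \widehat j\in\arg\min_{1\le j\le n}\ \min_{f\in\mathscr F(X_j)}\sum_{i=1}^n\{Y_i-f(X_i)\}^2,\tag{1.2}$$

with ties broken arbitrarily. It involves no bandwidth. For $d=1$, Shoung and Zhang (2001) proved that it nevertheless attains the optimal rate up to a logarithmic factor, whatever the order of the peak. We show that this property persists in dimensions two and three and fails in every higher dimension.

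Throughout, the $X_i$ are iid with a density $p$ that is bounded above and away from zero on $\mathcal X$. The errors are iid, nondegenerate, of mean zero and independent of the design. The mode is an interior point of $\mathcal X$, and for some $s>0$ and $0<b\le B<\infty$,

$$b|x-m_0|^s\le f_0(m_0)-f_0(x)\le B|x-m_0|^s,\qquad x\in\mathcal X.\tag{1.3}$$

Our condition on the tails of the errors is

$$\begin{cases}E\exp(c|\varepsilon_1|^\alpha)<\infty\ \text{ for some } c,\alpha>0,& d=2,3,\\[2pt] E|\varepsilon_1|^q<\infty\ \text{ for some } q>\dfrac{4d+2(d+1)s}{(d-3)s},& d\ge4.\end{cases}\tag{1.4}$$

With $\gamma=d-1+\max(1,2/\alpha)$, set

$$h_n=\begin{cases}\{(\log n)^\gamma/n\}^{1/(2s+d)},&d=2,3,\\ n^{-2/(2d+(d+1)s)},&d\ge4.\end{cases}\tag{1.5}$$

**THEOREM 1.1.** *If $f_0$ is unimodal and (1.3) and (1.4) hold, then*

$$\limsup_{n\to\infty}h_n^{-1}|\widehat m_n-m_0|<\infty\qquad a.s.\tag{1.6}$$

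For normal errors and $b<B$, the minimax rate under (1.3) is $n^{-1/(2s+d)}$; see Remark 2.1. Thus the NPLSE adapts to $s$, up to a logarithmic factor, when $d\le3$. When $d\ge4$, $h_n$ exceeds the minimax rate by a power of $n$. Our main result is that this loss is real. Consider peaks of the form

$$f_0(m_0)-f_0(m_0+x)=(1+o(1))\,g(x)^s\qquad\text{as }x\to0,\tag{1.7}$$

where $g$ is convex, positively homogeneous of degree one and positive away from $0$.

**THEOREM 1.2.** *Let $d\ge4$ and let (1.4) hold. There is $M_0\ge1$, depending only on $s$ and the laws of $X_1$ and $\varepsilon_1$, with the following property. If $f_0$ is unimodal and satisfies (1.3) and (1.7) with*

$$g(x)^2=\sum_{j=1}^d\big\{(x_j^+)^2+M^2(x_j^-)^2\big\},\qquad M\ge M_0,\tag{1.8}$$

*then*

$$0<\liminf_{n\to\infty}h_n^{-1}|\widehat m_n-m_0|\le\limsup_{n\to\infty}h_n^{-1}|\widehat m_n-m_0|<\infty\qquad a.s.$$

Hence $h_n$ is the exact worst-case rate of the NPLSE under (1.3) when $d\ge4$ and $B/b$ is large. For example, $f_0=-g^2$ is additive and strongly concave and has a Lipschitz gradient. The NPLSE misses its mode by the exact order $n^{-1/(2d+1)}$, although the minimax rate is $n^{-1/(d+4)}$.

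Some condition on the shape of the peak is needed for this lower bound. The next theorem shows this, and it also describes the spike of the least squares fit $\widehat f_n$, whose version is fixed in Section 2.

**THEOREM 1.3.** *Let $d\ge4$, let (1.4) hold and let $p$ be continuous at $m_0$. Suppose that $f_0$ is unimodal and satisfies (1.3) and (1.7), with $g^2$ a positive definite quadratic form. Let $v(x)$ be the volume of the ellipsoid $\{y:g(y)\le g(x)\}$. There is a constant $\kappa_*\in(0,\infty)$, depending only on $d$ and the law of $\varepsilon_1$, such that*

$$h_n^{-s}\big(\widehat f_n-f_0\big)(m_0+h_nx)\to\kappa_*\{p(m_0)v(x)\}^{-2/(d+1)}\tag{1.9}$$

*in probability, uniformly on compact subsets of $\mathbb R^d\setminus\{0\}$. Moreover, $h_n^{-1}(\widehat m_n-m_0)\to0$ and $h_n^{-s}(\widehat f_n-f_0)(m_0)\to\infty$ in probability.*

So even at a smooth nondegenerate peak, the fitted value at $m_0$ is less accurate, by a power of $n$, than a local average with error $O_P(n^{-s/(2s+d)})$.

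Three lines of earlier work bear on these results: univariate least squares, multivariate mode estimation by smoothing, and multivariate shape restricted estimation.

In one dimension, risk bounds for the unimodal least squares fit were obtained by Bellec (2018) and Chatterjee and Lafferty (2019). Baraud (2026) showed that heteroscedasticity can make the fit inconsistent. Feng et al. (2022) proved a nearly optimal rate for the least squares estimator of an inflection point. Shoung and Zhang (2001, Remark 2.2) asked whether finitely many moments suffice for their theorem. Theorem 1.1 answers the analogous question for $d\ge4$, but not for $d=1$.

In several dimensions, rates for the mode of a density were established by Tsybakov (1990) and, with adaptation, by Klemelä (2005). Under the density version of (1.3), Arias-Castro, Qiao and Zheng (2022) proved that $n^{-1/(2s+d)}$ is minimax and attained it adaptively with a multiscale histogram.

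Least squares over quasiconcave functions was introduced by Mukherjee et al. (2024), who gave an algorithm and global risk bounds. We know of no published rate for its mode when $d\ge2$. Minimum contrast estimators over large classes can be suboptimal in global loss [Birgé and Massart (1993), Kur et al. (2024)]. In contrast, Han (2021) showed that many estimators built from sets, convex sets included, are globally optimal or nearly so in all dimensions. The loss in Theorem 1.2 is local: the fitted level sets withdraw from the true mode.

Section 2 expresses the NPLSE through its level sets and outlines the arguments. Sections 3, 4 and 5 contain the proofs.

## 2. NPLSE of mode and an outline of the proofs.

From now on $m_0=0$, $f_0(0)=0$ and

$$\theta=(d-1)/(d+1).$$

For a set $A$, let $|A|$ be its volume, $\#A$ the number of design points in it and $\varepsilon(A)$ the sum of their errors. Let $\mathbb B(r)$ be the closed ball of radius $r$ about $0$. The letter $c$ denotes positive constants. Unless stated otherwise, they depend only on $s$ and the laws of $X_1$ and $\varepsilon_1$.

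A least squares fit $f$ over all unimodal functions exists [Mukherjee et al. (2024)]. Take one that corresponds to $\widehat m_n$, and let $\widehat C_t$ be the convex hull of $\{X_i:f(X_i)\ge t\}$. This hull contains no other design points. We use the version $\widehat f_n(x)=\sup\{t:x\in\widehat C_t\}$, set equal to the smallest fitted value outside the hull of the design. Then

$$\widehat m_n\in\widehat C_t\quad\text{whenever }\widehat C_t\ne\varnothing.\tag{2.1}$$

Put $S_t(C)=\sum_{X_i\in C}(Y_i-t)$. Let $(C_t)_{t>T}$ be a decreasing family of convex subsets of $\widehat C_T$, empty for large $t$. Replacing the level sets of $\widehat f_n$ above $T$ by this family gives another unimodal function. Since $(Y-u)^2=(Y-T)^2-2\int_T^u(Y-t)\,dt$, optimality yields

$$\int_T^\infty S_t(C_t)\,dt\le\int_T^\infty S_t(\widehat C_t)\,dt.\tag{2.2}$$

This is a regression form of the excess mass representation of Hartigan (1987) and Polonik (1998). The levels cannot be optimized separately, because the separate maximizers need not be nested.

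For Theorem 1.1 we borrow two ideas from Shoung and Zhang (2001): we approach the mode through dyadic scales, and we bound the spike separately. Their argument rests on the max-min formula of isotonic regression, which is not available here, so we use (2.2) instead. The largest sum of errors over convex subsets of a ball with $v$ design points has order $v^{1/2}$, up to logarithms, if $d\le3$, and order $v^\theta$ if $d\ge4$. These orders, and the device of cutting off small caps to obtain $v^\theta$, go back to Schmidt (1975), Stute (1977) and Dudley (1982). Comparing them with the signal $vr^s$, where $v=nr^d$, leads to (1.5).

For Theorem 1.2, note that the level sets of (1.8) nearly have a vertex at the mode. If $\widehat m_n$ were close to $0$, then by (2.1) all nonempty fitted level sets would reach into this corner. A corner can be rounded at arbitrarily many separate places, each at the same cost in volume. The same geometry produces the logarithmic factors for polytopes in Bárány and Larman (1988). Each rounding improves the fit to the errors, whereas the spike that is cut off is lost only once. This contradicts (2.2).

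For Theorem 1.3 we pass to the limit in (2.2). The errors then contribute a multiple of the affine surface area of each level set. The limiting problem has infinite total energy, so a separate argument is needed to identify its solution.

Two remarks on the scope of the theorems follow.

**REMARK 2.1.** We verify the minimax rate for normal errors, $b<B$ and modes in a fixed ball about $0$ in the interior of $\mathcal X$. Let $h=n^{-1/(2s+d)}$. Among the cubes of a grid of mesh $h$ that lie in $\mathcal X$, choose the one with the largest average response. With probability tending to one, every such cube has at least $cnh^d$ design points. For large $j$, a cube at distance at least $jh$ from the mode then beats the cube containing the mode with conditional probability at most $\exp(-cj^{2s})$, where $c$ may depend on $b$. Summing over cubes gives the error $O_P(h)$.

Conversely, take $b<\beta<B$ and a small $\epsilon>0$. Compare $-\beta|x|^s$ with the function whose level set at $-\beta r^s$ is the ball of radius $r$ about $\epsilon(h-r)^+e_1$. Both satisfy (1.3), their modes are $\epsilon h$ apart, and the Kullback–Leibler divergence of the samples is $O(nh^{d+2s})=O(1)$. Le Cam's two-point bound applies.

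**REMARK 2.2.** We do not claim that the logarithmic factor in (1.5) or the number of moments in (1.4) is best possible. For $d\ge4$, we also do not determine the exact order of $|\widehat m_n-m_0|$ at elliptical or moderately skewed peaks.

## 3. Proof of Theorem 1.1.

We first bound sums over convex sets and the contribution of the spike. We then locate the fitted level sets by induction on the scale.

### 3.1. *Sums over convex sets and the magnitude of the spike.*

Let $\omega(v)$ be $v^{1/2}$ if $d=2$, $v^{1/2}\log(e+v)$ if $d=3$, and $v^\theta$ if $d\ge4$.

**LEMMA 3.1.** *Consider a Poisson process, or an independently thinned iid sample, with intensity at most $v/|S|$ on a parallelepiped $S$. Let $\Delta(A)$ be the number of points in $A$ minus its mean. For $x\ge1$, with probability at least $1-ce^{-x}$,*

$$|\Delta(C)|\le c\{\omega(v)+(vx)^{1/2}+x\}\qquad\text{for all convex }C\subset S.\tag{3.1}$$

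**PROOF.** By the entropy bound of Bronshtein (1976), each $C$ has brackets $\underline C_j\subset C\subset\overline C_j$ with $|\overline C_j\setminus\underline C_j|\le2^{-j}|S|$, taken from a family of at most $e^{H_j}$ pairs, where $H_j=c2^{j(d-1)/2}$. Take $\underline C_0=\varnothing$ and $\overline C_0=S$. Let $J$ be the largest $j\ge0$ with $H_j+x\le v2^{-j}$, and let $J=0$ if there is none. Then $2^J\le c(1+v^{2/(d+1)})$ and $v2^{-J}\le c(H_J+x)$.

Bernstein's inequality and a union bound show that, with the stated probability, for all $C$ and $1\le j\le J$,

$$|\Delta(\underline C_j)-\Delta(\underline C_{j-1})|\le c\{v2^{-j}(H_j+x)\}^{1/2},$$

$$|\Delta(C\setminus\underline C_J)|\le|\Delta(\overline C_J\setminus\underline C_J)|+v2^{-J}\le c(v^\theta+x).$$

Since $v^{1/2}\sum_{1\le j\le J}2^{j(d-3)/4}\le c\,\omega(v)$, adding these bounds proves (3.1). □

Let $a_n=c(\log n)^{1/\alpha}$ with $c$ large if $d\le3$, and let $a_n=n^{1/q}$ if $d\ge4$. Put $L_n=(\log n)^{\min(d-1,3)}$ and

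$$\begin{aligned}&\omega_n(v)=(vL_n)^{1/2},&&\Psi_n(\tau)=L_n(\log n+a_n^2),&&d\le3,\\ &\omega_n(v)=v^\theta,&&\Psi_n(\tau)=\tau^{-(d-3)/2}+a_n^2L_n,&&d\ge4.\end{aligned}$$

**LEMMA 3.2.** *Almost surely, for all large $n$, all convex $C\subset\mathcal X$ and all $\tau\ge1/n$,*

$$\Big|\#C-n\int_Cp\Big|\le c\{\omega_n(n|C|)+L_n\},\tag{3.2}$$

$$|\varepsilon(C)|\le c\{\omega_n(\min(n|C|,\#C))+a_nL_n\},\tag{3.3}$$

$$\int_\tau^\infty\sup_{C\text{ convex}}\{\varepsilon(C)-t\,\#C\}\,dt\le c\Psi_n(\tau).\tag{3.4}$$

**PROOF.** By John's theorem, each convex body $C\subset\mathcal X$ lies in a rectangular box with volume at most $c|C|$ and sides at most $c$. Lengthen the sides by $1/n$ and discretize the parameters of the box. This gives a fixed family of $n^c$ boxes such that every convex $C\subset\mathcal X$ lies in one of volume at most $c(|C|+1/n)$.

Write $\varepsilon_i$ as a nondecreasing function of a uniform variable $U_i$. Apply Lemma 3.1, with $x$ a large multiple of $\log n$, to each box and to the points with $U_i\in I$, for each interval $I\subset[0,1]$ with endpoints in $n^{-1}\mathbb Z$. By the Borel–Cantelli lemma, eventually

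$$\Big|\#\{i:X_i\in C,\ U_i\in I\}-n|I|\int_Cp\Big|\le c\{\omega_n(n|C||I|)+L_n\}$$

for all convex $C$ and all such $I$. By monotonicity this extends to all intervals. In particular (3.2) holds, and hence $n|C|\le c(\#C+L_n)$.

Condition (1.4) implies that $\max_{i\le n}|\varepsilon_i|\le a_n$ eventually, that $nE|\varepsilon_1|I\{|\varepsilon_1|>a_n\}\le ca_n$, and that $\int_0^\infty P(|\varepsilon_1|>u)^{1/2}du<\infty$. Writing $\varepsilon_i=\int_0^{a_n}(I\{\varepsilon_i>u\}-I\{\varepsilon_i<-u\})\,du$ and integrating the last display gives (3.3).

The supremum in (3.4) vanishes for $t>a_n$. For $t\le a_n$, (3.3) bounds it by $c(L_n/t+a_nL_n)$ if $d\le3$, and by $c(t^{-(d-1)/2}+a_nL_n)$ if $d\ge4$. Integration gives (3.4). □

### 3.2. *Localization of the fitted level sets.*

Let $C^0_t=\{f_0\ge t\}$.

**LEMMA 3.3.** *Suppose that (3.3) and (3.4) hold, $T\le-1/n$ and $T\le t_1<t_2\le0$. Then*

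$$\begin{aligned}&(t_2-t_1)^2\Big[\#\big\{(C^0_{t_2}\cap\widehat C_T)\setminus\widehat C_{t_1}\big\}+\#\big\{\widehat C_{t_2}\setminus C^0_{t_1}\big\}\Big]\\&\qquad\le c|T|\{\omega_n(\#\widehat C_T)+a_nL_n\}+c\Psi_n(|T|).\end{aligned}\tag{3.5}$$

**PROOF.** Apply (2.2) with $C_t=C^0_t\cap\widehat C_T$, which is empty for $t>0$. As $f_0\le0$,

$$\int_T^0\sum_{X_i\in C_t\triangle\widehat C_t}|f_0(X_i)-t|\,dt\le\int_T^0\{\varepsilon(\widehat C_t)-\varepsilon(C_t)\}\,dt+\int_0^\infty\{\varepsilon(\widehat C_t)-t\,\#\widehat C_t\}\,dt.$$

Each point counted in (3.5) contributes at least $(t_2-t_1)^2/2$ to the left side. All sets on the right side lie in $\widehat C_T$. Use (3.3) for $t\le|T|$ and (3.4) for $t>|T|$. □

**PROOF OF THEOREM 1.1.** In this proof, constants may also depend on $b$ and $B$. Put $\rho_-=B^{-1/s}$ and $\rho_+=b^{-1/s}$, and fix $r_0\le1$ with $\mathbb B(\rho_-r_0)\subset\mathcal X$. For $h_n\le r\le r_0$, let $H(r)$ be the statement

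$$\mathbb B(\rho_-r/2)\subset\widehat C_{-r^s}\subset\mathbb B(2\rho_+r).$$

Step 1. *Failure of $H(r)$.* If the first inclusion fails, a separating hyperplane provides a ball $E$ of radius $\rho_-r/8$ with

$$E\subset\mathbb B(3\rho_-r/4)\setminus\widehat C_{-r^s}\subset C^0_{-(3r/4)^s}\setminus\widehat C_{-r^s}.$$

If only the second fails, then $\widehat C_{-r^s}$ contains a point $x$ with $|x|=2\rho_+r$. By convexity,

$$E=\tfrac34x+\mathbb B(\rho_-r/8)\subset\widehat C_{-r^s}\setminus C^0_{-(5r/4)^s}.$$

In both cases $\#E\ge nr^d/c$ for large $n$, by (3.2).

Step 2. *The first scale.* The residual sum of squares is at most $\sum\varepsilon_i^2$, so eventually $\sum\widehat f_n^{\,2}(X_i)\le cn$. Hence for $T<0$ at most $cn/T^2$ design points lie outside $\widehat C_T$. Choose a constant $T\le-(2r_0)^s$ for which this number is less than half the lower bound on $\#E$ at $r=r_0$. If $H(r_0)$ failed, the left side of (3.5) would be at least a constant times $n$. The right side is $o(n)$, so $H(r_0)$ holds eventually.

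Step 3. *Induction.* Suppose that $H(2r)$ holds and $H(r)$ fails. With $T=-(2r)^s$ we have $E\subset\widehat C_T$ and $\#\widehat C_T\le cnr^d$. By (3.5),

$$nr^{d+2s}\le c\{r^s\omega_n(nr^d)+\Psi_n(r^s)\}.$$

For $d\le3$ this gives $nr^{d+2s}\le c(\log n)^\gamma$, that is, $r\le ch_n$. For $d\ge4$, the condition on $q$ gives

$$a_n^2L_n=o(nh_n^{d+2s}).\tag{3.6}$$

Dividing by $nr^{d+2s}$ then yields

$$1\le c(h_n/r)^{s+2d/(d+1)}+c(h_n/r)^{d+s(d+1)/2}+o(1),$$

and again $r\le ch_n$. Therefore $H(r)$ holds for all $r=2^{-j}r_0$ above a constant multiple of $h_n$. Since the level sets are nested, there is a constant $A_0\ge2$ such that eventually

$$\mathbb B(r/A_0)\subset\widehat C_{-r^s}\subset\mathbb B(A_0r),\qquad A_0h_n\le r\le r_0.\tag{3.7}$$

By (2.1), $|\widehat m_n|\le A_0^2h_n$. □

## 4. Proof of Theorem 1.2.

The first subsection rescales the problem and is used again in Section 5. The second shows that an accurate $\widehat m_n$ forces a corner on the fitted level sets. The third improves the fit by rounding that corner. From here on, $d\ge4$ and (1.7) holds.

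### 4.1. *The rescaled problem.*

Put $N=nh_n^d$, so that $Nh_n^s=N^\theta$. Define

$$\mu_n(A)=\frac{\#(h_nA)}{N},\qquad W_n(A)=\frac{\varepsilon(h_nA)}{N^\theta},\qquad f_n(x)=\frac{f_0(h_nx)}{h_n^s},$$

$$C_{n,t}=h_n^{-1}\widehat C_{th_n^s},\qquad F_{n,t}(C)=\int_C(f_n-t)\,d\mu_n+W_n(C).$$

Then $f_n\to-g^s$ locally uniformly, and (2.2) holds with $F_{n,t}$ and $C_{n,t}$ in place of $S_t$ and $\widehat C_t$. We work on the almost sure event on which Lemma 3.2 and (3.7) hold. By (3.6), uniformly over convex subsets $C$ of any bounded set, and for each $\tau>0$,

$$\mu_n(C)=\int_Cp(h_nx)\,dx+o(1),\qquad |W_n(C)|\le c\min\{|C|,\mu_n(C)\}^\theta+o(1),\tag{4.1}$$

$$\int_\tau^\infty F_{n,t}(C_{n,t})\,dt\le c\tau^{-(d-3)/2}+o(1).\tag{4.2}$$

By (3.7), the sets $C_{n,t}$ stay bounded for each $t$. Apply Helly's selection theorem to their support functions, which are monotone in $t$, in a countable dense set of directions. Every subsequence then has a further subsequence along which $C_{n,t}\to C_t$ in the Hausdorff metric for every $t$, where $C_t=\varnothing$ means that $C_{n,t}$ is eventually empty. We call $(C_t)$ a *limit family*. It satisfies

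$$\mathbb B(R/A_0)\subset C_{-R^s}\subset\mathbb B(A_0R),\qquad R\ge A_0.\tag{4.3}$$

The constant $A_0$ depends on $b$ and $B$, hence on $M$. The following bounds do not. Let $K_t=\{g^s\le-t\}$.

**LEMMA 4.1.** *For every limit family, $T\le-1$ and $T\le t_1<t_2\le0$,*

$$\int_{C_T}(|T|+g^s)\,dx\le c|T|^{1+d/s},\tag{4.4}$$

$$(t_2-t_1)^2\big\{|(K_{t_2}\cap C_T)\setminus C_{t_1}|+|C_{t_2}\setminus K_{t_1}|\big\}\le c|T|^{1+d\theta/s}.\tag{4.5}$$

*Here $c$ depends on $g$ only through a lower bound for $g$ on the unit sphere.*

**PROOF.** For $t\ge2T$,

$$f_n-t\le-\tfrac12(|T|+|f_n|)+\tfrac52|T|\,I\{|f_n|\le5|T|\}.$$

Also $W_n(C)\le\mu_n(C)/4+c$ by (4.1). Thus, for large $n$ and all $t\ge2T$,

$$F_{n,t}(C_{n,t})\le c|T|^{1+d/s}-\tfrac14\int_{C_{n,t}}(|T|+|f_n|)\,d\mu_n.$$

The empty family in (2.2) gives $\int_{2T}^\infty F_{n,t}(C_{n,t})\,dt\ge0$. Integrate the last display over $(2T,|T|)$, use (4.2) beyond $|T|$, and note that $C_{n,t}\supset C_{n,T}$ for $t\le T$. The result is

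$$\int_{C_{n,T}}(|T|+|f_n|)\,d\mu_n\le c|T|^{1+d/s}.$$

This gives (4.4) in the limit. It also gives $\mu_n(C_{n,T})\le c|T|^{d/s}$. Inserting this bound in the rescaled form of (3.5) and letting $n\to\infty$ proves (4.5). □

### 4.2. *A corner at the mode.*

**LEMMA 4.2.** *Let $g$ be given by (1.8) with any $M\ge1$. Let $(C_t)$ be a limit family whose nonempty members all contain $0$.*

*(i) For every compact $Z\subset(0,\infty)^d$ there are $\tau_0,\lambda_0>0$ such that $\lambda Z\subset\operatorname{int}C_{-\tau_0}$ for $0<\lambda\le\lambda_0$.*

*(ii) For all $\tau,\delta>0$ there is $M_0$ such that $C_{-\tau}\subset(-\delta,\infty)^d$ if $M\ge M_0$.*

*The constants $\tau_0,\lambda_0,M_0$ are nonrandom and do not depend on $M$, $b$, $B$ or the limit family.*

**PROOF.** The body $K=\{g\le1\}$ lies between $\mathbb B(1)\cap[0,\infty)^d$ and $\mathbb B(1)$. For $E\subset\partial K$, let $\sigma(E)$ be the volume of $\{ux:0\le u\le1,\ x\in E\}$. For $R\ge1$ put

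$$E_R=\{x\in\partial K:Rx/2\notin C_{-R^s}\}.$$

Take $T=-(2R)^s$, $t_1=-R^s$ and $t_2=-(3R/4)^s$. If $x\in E_R\setminus E_{2R}$, the segment from $Rx/2$ to $3Rx/4$ lies in $(K_{t_2}\cap C_T)\setminus C_{t_1}$, because the nonempty $C_t$ contain $0$. So (4.5) gives

$$\sigma(E_R)\le\sigma(E_{2R})+cR^{-s},$$

with $c$ free of $M$. If instead $T=-(A_0R)^s$, then by (4.3) the same argument applies to all $x\in E_R$. It shows that $\sigma(E_R)\to0$ as $R\to\infty$ for each fixed $M$. Summing the last display over $R,2R,4R,\dots$ therefore gives

$$|K\setminus C_{-R^s}|\le\sigma(E_R)\le cR^{-s},\qquad R\ge2,$$

again with $c$ free of $M$.

Choose $\lambda_0$ with $\lambda_0Z\subset\mathbb B(1/2)$. A convex set that omits a point omits half of every ball about that point. Hence $C_{-R^s}$ contains a neighborhood of $\lambda_0Z$ once $R$ exceeds a bound that does not depend on $M$. It also contains $0$, so (i) follows by convexity.

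For (ii) we may increase $\tau$ and assume $\delta\le1$. By (i), $C_{-\tau}$ contains a fixed ball $E\subset\mathbb B(1)$. If it contains a point $x$ with some $x_j\le-\delta$, then it contains the ball $(1-\delta/4)x+(\delta/4)E$. On this ball $g\ge M\delta/2$, which contradicts (4.4) for large $M$. □

### 4.3. *Rounding the corner.*

**PROOF OF THEOREM 1.2.** Step 1. *A random convex set.* Let

$$V=\Big\{x:\sum_jx_j\ge\tfrac12(1+|x|^2)^{1/2}\Big\}.$$

This set is convex, and its boundary is smooth with positive curvature. If $\delta\le1/(8d)$, then $\sum_jx_j\ge|x|-1/4$ on $[-\delta,\infty)^d$, so

$$[-\delta,\infty)^d\setminus V\subset[-\delta,2)^d.\tag{4.6}$$

Fix a closed ball $Z_0\subset(0,2)^d$ centered on $\partial V$. Let $A=\operatorname{diag}(\Lambda,1/\Lambda,1,\dots,1)$, with $\Lambda$ so large that $A^lZ_0$ misses $[0,2]^d$ for every integer $l\ne0$. By (4.6), $A^lZ_0\subset V$ for these $l$.

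Let $J$, $\lambda$ and $\delta$ be constants to be chosen, with $Z_0\subset[\delta,2]^d$. Put

$$V_j=\lambda A^jV,\qquad S_j=\lambda A^j[-\delta,2]^d,\qquad V^*=\bigcap_{j=1}^JV_j,\qquad w=\lambda^{d\theta}.$$

A cap of $V$ is its intersection with a half-space. Near the center of $Z_0$, caps of small volume $v$ have diameter of order $v^{1/(d+1)}$. So $Z_0$ contains at least $v^{-\theta}/c$ disjoint caps of volume $v$. Take $v=1/(N\lambda^d)$ and map these caps by $\lambda A^j$, $1\le j\le J$. We obtain at least $JwN^\theta/c$ disjoint caps of the sets $V_j$. Each has volume $1/N$ and lies in $V^*$.

Remove from $V_j$ those of its caps on which $W_n<0$. The remainder $V_{n,j}$ is convex, and so is $V_n^*=\bigcap_jV_{n,j}$. We claim that almost surely, for large $n$,

$$W_n(V^*\setminus V_n^*)\le-c_1Jw,\tag{4.7}$$

where $c_1>0$ does not depend on $J,\lambda,\delta$. Indeed, if the sample size is Poisson with mean $n$, the sums of errors in the caps are independent. Each is below a fixed negative number with probability bounded away from zero. So (4.7) fails with probability at most $\exp(-cJwN^\theta)$. Conditioning on the sample size $n$ multiplies this bound by $O(n^{1/2})$, and it remains summable.

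We shall also use that $W_n(E)\to0$ almost surely for each fixed bounded Borel set $E$. This holds because truncation at $a_n$ and Bernstein's inequality give $\varepsilon(h_nE)=O((N\log n)^{1/2}+a_n\log n)=o(N^\theta)$.

Step 2. *The effect on one level set.* Let $C$ be a convex subset of $\bigcap_j\lambda A^j[-\delta,\infty)^d$. By (4.6), $C\setminus V_n^*$ is the disjoint union of the sets

$$\Big(C\cap S_j\cap\bigcap_{i<j}V_{n,i}\Big)\setminus V_{n,j},\qquad 1\le j\le J.$$

Each is a difference of nested convex subsets of $S_j$. By (4.1), uniformly in $C$,

$$|W_n(C\setminus V_n^*)|\le c_2Jw+o(1),\qquad\mu_n(C\setminus V_n^*)\le c_3J\lambda^d+o(1).\tag{4.8}$$

Suppose in addition that $C\supset\lambda Z$, where $Z=\bigcup_{j=1}^JA^j[\delta,2]^d$. Decompose $C\setminus V^*$ in the same way, with $V_j$ in place of $V_{n,j}$. Split $S_j$ into the core $\lambda A^j[\delta,2]^d$ and $d$ boxes of volume at most $c\delta\lambda^d$. The part of the $j$th piece in the core is a fixed set that does not depend on $C$, so its $W_n$-value tends to zero. Applying (4.1) in the boxes gives

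$$|W_n(C\setminus V^*)|\le c\delta^\theta Jw+o(1).$$

Fix $\delta$ so small that $c\delta^\theta\le c_1/4$. Since $C$ contains all the caps, (4.7) yields

$$W_n(C\setminus V_n^*)\le-\tfrac34c_1Jw+o(1).\tag{4.9}$$

Now define

$$\tau=\frac{c_1}{4c_3}\,\lambda^{-2d/(d+1)},$$

so that $c_3\tau\lambda^d=c_1w/4$. As $f_n\le0$, for $t\ge-\tau$ we have

$$F_{n,t}(C\cap V_n^*)-F_{n,t}(C)\ge-\tau\mu_n(C\setminus V_n^*)-W_n(C\setminus V_n^*).$$

By (4.8), the right side is at least $-c_4Jw-o(1)$, where $c_4=c_2+c_1/4$. If $C\supset\lambda Z$, then by (4.9) it is at least $c_1Jw/2-o(1)$.

Step 3. *Choice of the constants.* Put $\epsilon=c_1/(16c_4)\le1/4$. Since $\tau^{-(d-1)/2}$ is a constant multiple of $w$, (4.2) gives

$$\int_{\epsilon\tau}^\infty F_{n,t}(C_{n,t})\,dt\le c_5\tau w+o(1),\tag{4.10}$$

where $c_5$ does not depend on $J$ or $\lambda$. Choose $J>8c_5/c_1$. This fixes $Z$, and hence $\tau_0$ and $\lambda_0$ in Lemma 4.2(i). Next choose $\lambda\le\lambda_0$ so small that $\epsilon\tau\ge\tau_0$. Finally take $M_0$ from Lemma 4.2(ii), applied to $\tau$ and $\lambda\Lambda^{-J}\delta$. All these choices are nonrandom.

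Step 4. *The contradiction.* Let $M\ge M_0$, and fix an outcome in all the almost sure events above. Suppose that $\widehat m_n/h_n\to0$ along a subsequence, and extract a limit family. By (2.1), its nonempty members contain $0$. By Lemma 4.2, for large $n$ in the subsequence,

$$\lambda Z\subset C_{n,-\epsilon\tau},\qquad C_{n,-\tau}\subset\bigcap_j\lambda A^j[-\delta,\infty)^d.$$

Replace $C_{n,t}$ by $C_{n,t}\cap V_n^*$ for $-\tau<t<\epsilon\tau$, and by $\varnothing$ for $t\ge\epsilon\tau$. This family is admissible in (2.2). By Step 2 and (4.10), it increases $\int_{-\tau}^\infty F_{n,t}\,dt$ by at least

$$\tau w\big\{\tfrac12(1-\epsilon)c_1J-2\epsilon c_4J-c_5\big\}-o(1)\ge\tau w\big(\tfrac18c_1J-c_5\big)-o(1).$$

This is eventually positive, contradicting (2.2). Hence $\liminf h_n^{-1}|\widehat m_n|>0$. The upper bound is Theorem 1.1. □

## 5. Proof of Theorem 1.3.

We compute the limiting contribution of the errors, pass to the limit in (2.2), and solve the resulting problem.

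### 5.1. *The contribution of the errors.*

Let $k=d-1$ and let $\mathcal H$ denote surface measure. The affine surface area of a convex body $K$ is

$$\Omega(K)=\int_{\partial K}\mathcal K^{1/(d+1)}\,d\mathcal H,$$

where the Gauss curvature $\mathcal K$ exists almost everywhere by Alexandrov's theorem. Put $\Omega(K)=0$ if $K$ has no interior. We have $\Omega(\lambda K)=\lambda^{d\theta}\Omega(K)$, and balls maximize $\Omega$ among convex bodies of given volume [Schneider (2014), Section 10.5]. If $0\in\operatorname{int}K$ and $\zeta(x)=\inf\{u>0:x\in uK\}$ is the gauge of $K$, then the polar formula of Hug (1996) reads

$$\Omega(K)=\int_{\mathbb S^{k}}(\det\mathsf D\zeta)^{1/(d+1)}\zeta^{1-d}\,d\mathcal H.\tag{5.1}$$

Here $\mathsf D\zeta$ is the Alexandrov Hessian of $\zeta$, restricted to the tangent space of the unit sphere $\mathbb S^k$.

Attach iid errors to a Poisson process of intensity $\nu$ on $\mathbb R^d$. Let $\Xi_\nu(E)$ be $\nu^{-\theta}$ times the sum of the errors in $E$. Lemma 3.1 gives $E\sup_C|\Delta(C)|\le cv^\theta$ for $v\ge1$, and the same bound is trivial for $v<1$. Integrating over the levels of the errors, as in Lemma 3.2, gives

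$$E\sup_{C\text{ convex}}|\Xi_\nu(C\cap S)|\le c|S|^\theta\tag{5.2}$$

for all $\nu$ and all parallelepipeds $S$.

For a bounded open set $\mathscr O$ of nonempty compact convex sets in the Hausdorff metric, let $e^-(\mathscr O)$ and $e^+(\mathscr O)$ be the lower and upper limits of $E\sup_{C\in\mathscr O}\Xi_\nu(C)$ as $\nu\to\infty$.

**LEMMA 5.1.** *There is $\kappa\in(0,\infty)$, depending only on $d$ and the law of $\varepsilon_1$, such that for every nonempty compact convex $K$,*

$$\inf_{\mathscr O\ni K}e^-(\mathscr O)=\inf_{\mathscr O\ni K}e^+(\mathscr O)=\kappa\,\Omega(K).$$

**REMARK 5.1.** Affine length governs the limit shape of planar random points in convex position [Bárány (1999)]. The reduction to a paraboloid resembles the treatment of convex hull peeling by Calder and Smart (2020), and the covering argument resembles that of Ludwig and Reitzner (1999). The net in Step 4 is that of Dudley (1974). We give a full proof because we know of no published statement in the form needed.

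**PROOF OF LEMMA 5.1.** If $K$ has no interior, the claim follows from (5.2). So assume that $0\in\operatorname{int}K$.

Step 1. *The constant.* Write points as $(y,z)\in\mathbb R^k\times\mathbb R$, and put $Q_A(y)=y^\top Ay/2$. For functions $\phi,\psi$ on a bounded open set $U\subset\mathbb R^k$, let

$$\Xi_\nu[\phi,\psi]=\Xi_\nu\{y\in U,\ \psi\le z<\phi\}-\Xi_\nu\{y\in U,\ \phi\le z<\psi\}.$$

This is the change in $\Xi_\nu$ when the epigraph of $\phi$ is replaced by that of $\psi$. For convex $\phi$ on $\mathbb R^k$, let $D_\nu(\phi,U)=E\sup_\psi\Xi_\nu[\phi,\psi]$, where $\psi\ge\phi$ runs over convex functions equal to $\phi$ off $U$.

Taking maxima of admissible functions shows that $D_\nu$ is superadditive over disjoint sets $U$. The shears $(y,z)\mapsto(y,z+\phi_1(y))$ preserve the law of the process. In particular, adding an affine function to $\phi$ leaves $D_\nu$ unchanged. The scaling $(y,z)\mapsto(\rho y,\rho^2z)$ gives

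$$D_\nu(Q_I,\rho U)=\rho^kD_{\nu\rho^{d+1}}(Q_I,U).$$

Define $\kappa=\sup_\nu D_\nu(Q_I,(0,1)^k)$. It is finite by (5.2). It is positive because a cap may be removed whenever its sum of errors is negative.

Packing $U$ with cubes of side $(\nu_0/\nu)^{1/(d+1)}$, for arbitrary $\nu_0$, gives $\liminf D_\nu(Q_I,U)\ge\kappa|U|$. If $|\partial U|=0$, apply this also to the complement of $\overline U$ in a large cube. Superadditivity then gives the matching upper bound. After a linear change of $y$, we find that for every ball $U$ and positive definite $A$,

$$\lim_{\nu\to\infty}D_\nu(Q_A,U)=\kappa(\det A)^{1/(d+1)}|U|.\tag{5.3}$$

Step 2. *The lower bound.* First let $K$ be smooth with positive curvature. In tangent coordinates at $x\in\partial K$, it is locally the epigraph of a function $\phi$ with Hessian $A$ at $0$, where $\det A=\mathcal K(x)$. For $\epsilon\in(0,1)$, the function $\phi-Q_{(1-\epsilon)A}$ is convex near $0$. Shearing by it carries admissible modifications of $Q_{(1-\epsilon)A}$, on the disc of radius $(1-\epsilon)\rho$, to convex modifications of $\phi$. For small $\rho$, these produce convex subsets of $K$ that agree with $K$ outside $x+\mathbb B(\rho)$. By (5.3), the limiting expected gain is at least

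$$(1-c\epsilon)\,\kappa\int_{\partial K\cap(x+\mathbb B(\rho))}\mathcal K^{1/(d+1)}\,d\mathcal H.$$

By Vitali's theorem, finitely many disjoint and arbitrarily small such balls cover all but $\epsilon$ of the surface measure. Intersecting the modified bodies, and using $E\,\Xi_\nu(K)=0$, gives $e^-(\mathscr O)\ge\kappa\Omega(K)$ for every $\mathscr O\ni K$.

For general $K$, average its gauge over rotations with smooth densities concentrating at the identity, and add $|x|/j$. This gives smooth bodies $K_j\to K$ of positive curvature. The Hessians of their gauges dominate the corresponding averages of $\mathsf D\zeta$, and these averages converge to $\mathsf D\zeta$ in $L^1$. By (5.1) and Fatou's lemma, $\liminf\Omega(K_j)\ge\Omega(K)$. The lower bound follows.

Step 3. *The upper bound near a typical boundary point.* Let $U$ be the open unit ball of $\mathbb R^k$, let $A$ be positive semidefinite and let $\epsilon>0$ be small. Consider convex $\psi$ on $U$ with $|\psi-Q_A|\le\epsilon^2$. Put

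$$\phi(y)=Q_A(y)+\epsilon(|y|^2-1)+2\epsilon^2.$$

Then $\phi>\psi$ near $\partial U$, and $\phi\le\psi$ where $|y|^2\le1-3\epsilon$. Thus $\widetilde\psi=\max(\psi,\phi)$, extended by $\phi$, is admissible in $D_\nu(\phi,U)$. Write

$$\Xi_\nu[Q_A,\psi]=\Xi_\nu[Q_A,\phi]+\Xi_\nu[\phi,\widetilde\psi]-\Xi_\nu[\psi,\widetilde\psi].$$

The first term has mean zero. The region between $\psi$ and $\widetilde\psi$ is a difference of two convex sets, and it lies in $\{1-3\epsilon\le|y|^2<1,\ |z-Q_A(y)|\le2\epsilon^2\}$. This set is covered by $O(\epsilon^{1-k})$ nonoverlapping parallelepipeds of volume $O(\epsilon^{k+2})$. Since $(k+2)\theta=k$, (5.2) and (5.3) give

$$\limsup_{\nu\to\infty}E\sup_\psi\Xi_\nu[Q_A,\psi]\le\kappa\det(A+2\epsilon I)^{1/(d+1)}|U|+O(\epsilon).\tag{5.4}$$

For Borel $G\subset\mathbb R^d$, define

$$\Gamma(G)=\inf_{\mathscr O\ni K}\limsup_{\nu\to\infty}E\sup_{C\in\mathscr O}\Xi_\nu(C\cap G).$$

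The errors have mean zero, so $\Gamma$ is increasing by Jensen's inequality. It is finitely subadditive, it vanishes on sets at positive distance from $\partial K$, and $\Gamma(S)\le c|S|^\theta$ for parallelepipeds.

At almost every $x\in\partial K$, the body is locally the epigraph of a function $Q_A(y)+o(|y|^2)$, with $\det A=\mathcal K(x)$. Fix $\epsilon$ and then a small $\rho$. Every $C$ sufficiently close to $K$ meets the cylinder $\{|y|<\rho,\ |z|<\rho\}$ in the epigraph of a convex function within $\epsilon^2\rho^2$ of $Q_A$. By (5.4) and scaling,

$$\limsup_{\rho\to0}\frac{\Gamma(x+\mathbb B(\rho))}{|U|\rho^k}\le\kappa\,\mathcal K(x)^{1/(d+1)}.$$

Lebesgue differentiation and Vitali's theorem now provide, for any $\epsilon\in(0,1)$, finitely many disjoint open balls with two properties. Their $\Gamma$-values sum to at most $\kappa\Omega(K)+\epsilon$, and the complement $G$ of their union satisfies $\mathcal H(G\cap\partial K)<\epsilon$.

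Step 4. *The rest of the boundary.* Here constants may depend on $K$. Consider the points $x+\epsilon u$, where $x\in G\cap\partial K$ and $u$ is an outer unit normal at $x$. Take a maximal $\ell$-separated subset, with $\ell<\epsilon$ small. The balls of radius $\ell/2$ about its points are disjoint. They lie at distances $\epsilon\pm\ell/2$ from $K$ and project into the $\ell$-neighborhood of $G\cap\partial K$.

By the local Steiner formula [Schneider (2014), Section 4.2], the points outside $K$ that lie within distance $r$ and project into $E\subset\partial K$ have volume $r\mathcal H(E)+\sum_{j=2}^dc_j(E)r^j$, where $0\le c_j(E)\le c$. For small $\ell$ the balls therefore have total volume at most $c\ell\epsilon$. So there are at most $c\epsilon\ell^{-k}$ of them.

If $x'+\epsilon u'$ is within $\ell$ of a net point $x+\epsilon u$, then $|x-x'|\le\ell$ and $|u-u'|\le2\ell/\epsilon$. Hence

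$$0\le u\cdot(x-x')\le(u-u')\cdot(x-x')\le2\ell^2/\epsilon.$$

Thus $G\cap\partial K$ is covered by $c\epsilon\ell^{-k}$ open boxes of volume $c\ell^{k+2}/\epsilon$. The rest of $G$ is at positive distance from $\partial K$, so $\Gamma(G)\le c\epsilon^{1-\theta}$. Letting $\epsilon\to0$ gives $\Gamma(\mathbb R^d)\le\kappa\Omega(K)$, which is the upper bound. □

### 5.2. *The limiting problem.*

The estimator is affine equivariant. After a volume preserving linear map we may therefore assume that $g(x)^s=\beta|x|^s$. Constants may now depend on $f_0$. Put $p_0=p(0)$, $\kappa_0=\kappa p_0^{\theta-1}$ and

$$F_t(C)=\int_C(-\beta|x|^s-t)\,dx+\kappa_0\Omega(C).$$

**LEMMA 5.2.** *Every subsequence has a further subsequence along which, almost surely, every limit family has the following property. If $T<T'$ and $(C'_t)_{T<t\le T'}$ is a decreasing family of convex bodies in $C_T$, each with $0$ in its interior, then*

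$$\int_T^{T'}F_t(C'_t)\,dt\le\int_T^\infty F_t(C_t)\,dt.\tag{5.5}$$

**PROOF.** On a bounded window, the rescaled sample is within total variation distance $O(h_n^d)$ of a Poisson process of intensity $Np(h_nx)$. That process becomes one of constant intensity $Np_0$ on adding and deleting Poisson processes of intensity $o(N)$. By the argument for (5.2), these change $W_n$ by $o_P(1)$, uniformly over convex sets.

Adding a point with error $\varepsilon$ changes $\sup_{\mathscr O}\Xi_\nu$ by at most $\nu^{-\theta}|\varepsilon|$. By the Poincaré inequality for Poisson processes [Last and Penrose (2018), Theorem 18.7], this supremum has variance $O(\nu^{1-2\theta})=o(1)$. Hence

$$p_0^\theta e^-(\mathscr O)-o_P(1)\le\sup_{C\in\mathscr O}W_n(C)\le p_0^\theta e^+(\mathscr O)+o_P(1).$$

Pass to a subsequence along which this holds almost surely for all $\mathscr O$ in a countable base. By Lemma 5.1 and (4.1), the following then hold for all compact convex $K$:

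(a) If $K_n\to K$, then $\limsup F_{n,t}(K_n)\le p_0F_t(K)$.

(b) There are $K_n\to K$ with $F_{n,t}(K_n)\to p_0F_t(K)$, locally uniformly in $t$.

By (a), Fatou's lemma and (4.2),

$$\limsup_{n\to\infty}\int_T^\infty F_{n,t}(C_{n,t})\,dt\le p_0\int_T^\infty F_t(C_t)\,dt.$$

Lemma 5.1 shows that $\Omega$ is upper semicontinuous, so the bounded function $t\mapsto F_t(C'_t)$ is measurable. Given $\epsilon>0$, averaging over translates of a fine grid yields points $T=t_0<t_1<\dots<t_l\le T'$ with

$$\sum_{j=1}^l\int_{t_{j-1}}^{t_j}F_t(C'_{t_j})\,dt>\int_T^{T'}F_t(C'_t)\,dt-\epsilon.$$

This inequality persists if $C'_{t_j}$ is replaced by $\lambda_jC'_{t_j}$, with $1>\lambda_1>\dots>\lambda_l$ close to $1$. Each of these bodies lies in the interior of its predecessor, and the first lies in the interior of $C_T$. Their approximations from (b) are therefore nested subsets of $C_{n,T}$ for large $n$. Use them in (2.2), with the empty set above $t_l$. Letting $n\to\infty$ and then $\epsilon\to0$ proves (5.5). □

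### 5.3. *Identification of the limit.*

**PROOF OF THEOREM 1.3.** The function

$$u(r)=-\beta r^s+\kappa_0d\theta\,r^{-2d/(d+1)}$$

decreases from $+\infty$ to $-\infty$ on $(0,\infty)$. Let $r(t)$ be its inverse, and put $B_t=\mathbb B(r(t))$. Among convex bodies of given volume, the centered ball maximizes $\Omega$ and is the only maximizer of the integral in $F_t$. Moreover,

$$\frac{d}{dr}F_t(\mathbb B(r))=d\,|\mathbb B(1)|\,r^{d-1}\{u(r)-t\}.$$

So $B_t$ is the unique maximizer of $F_t$. We show that $C_t=B_t$ for every limit family satisfying (5.5). The family $(B_t)$ cannot be used in (5.5) directly, since it need not fit inside $C_T$.

Step 1. *Low levels are nearly round.* Take $T=-(cR)^s$ in (4.5), with $c\ge2$ so large that $K_{-R^s}\subset C_T$ by (4.3). Use $(t_1,t_2)=(-R^s,-(1-\epsilon)R^s)$ and $(-(1+\epsilon)R^s,-R^s)$, for small $\epsilon$. It follows that $R^{-1}C_{-R^s}\to K_{-1}$ in measure as $R\to\infty$. By convexity the convergence also holds in the Hausdorff metric. Thus the gauge $\zeta_t$ of $C_t$ satisfies

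$$\sup_{\mathbb S^k}|r(t)\zeta_t-1|\to0\qquad\text{as }t\to-\infty.\tag{5.6}$$

Step 2. *Moving toward the ball does not decrease $F_t$.* For $0\le\lambda\le1$, let $C_t^\lambda$ be the body whose gauge on $\mathbb S^k$ is $(1-\lambda)\zeta_t+\lambda/r(t)$. We claim that for all sufficiently negative $t$,

$$F_t(C_t^\lambda)\ge F_t(C_t),\qquad0\le\lambda\le1.\tag{5.7}$$

Write $r=r(t)$, $\zeta=r\zeta_t$ and $a=(\det\mathsf D\zeta)^{1/k}$. Put $\zeta_\lambda=(1-\lambda)\zeta+\lambda$ and $a_\lambda=(1-\lambda)a+\lambda$. By (5.1) and the concavity of $\det^{1/k}$,

$$F_t(C_t^\lambda)\ge\Phi(\lambda):=\int_{\mathbb S^k}\Big\{\kappa_0r^{d\theta}a_\lambda^\theta\zeta_\lambda^{1-d}+\int_0^{r/\zeta_\lambda}(-\beta\rho^s-t)\rho^{d-1}d\rho\Big\}d\mathcal H,$$

with equality at $\lambda=0$. The singular part of the distributional Hessian of $\zeta$ is nonnegative, and the spherical Laplacian integrates to zero. Therefore $\int a\le k^{-1}\int\operatorname{tr}\mathsf D\zeta\le\int\zeta$, and so $\int(\zeta_\lambda-a_\lambda)\ge0$.

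The function $\Phi$ is continuous on $[0,1]$. Differentiating for $0<\lambda<1$ and substituting $t=u(r)$ gives

$$\begin{aligned}(1-\lambda)\Phi'(\lambda)={}&\kappa_0r^{d\theta}\int\{G(a_\lambda,\zeta_\lambda)+\theta(\zeta_\lambda-a_\lambda)\}\,d\mathcal H\\&+\beta r^{d+s}\int\zeta_\lambda^{-d-1}(1-\zeta_\lambda)(\zeta_\lambda^{-s}-1)\,d\mathcal H,\end{aligned}$$

where

$$G(a,\zeta)=\theta(1-a)a^{\theta-1}\zeta^{1-d}-(d-1)(1-\zeta)a^\theta\zeta^{-d}+d\theta(1-\zeta)\zeta^{-d-1}-\theta(\zeta-a).$$

Since $(d+1)\theta=d-1$, both $G$ and its gradient vanish at $(1,1)$. The function $G(a,1)=\theta(1-a)(a^{\theta-1}-1)$ is positive for $a\ne1$ and has a positive second derivative at $a=1$. Also $G\to\infty$ as $a\to0$ or $a\to\infty$, uniformly for $\zeta$ near $1$.

Taylor expansion near $(1,1)$ and compactness elsewhere now give $G(a,\zeta)\ge-c(\zeta-1)^2$ for all $a>0$ and all $\zeta$ near $1$. By (5.6), for sufficiently negative $t$,

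$$(1-\lambda)\Phi'(\lambda)\ge\big(r^{d+s}/c-cr^{d\theta}\big)\int(\zeta_\lambda-1)^2\,d\mathcal H\ge0.$$

This proves (5.7).

Step 3. *A nested competitor.* Fix $0<\eta<1/(d+2s)$. Take any $t_1$ such that (5.7) holds and $|r(t)\zeta_t-1|\le\eta$ for all $t\le t_1$. For $t\le t_1$ put

$$\lambda(t)=\{r(t_1)/r(t)\}^{1/\eta},\qquad C'_t=C_t^{\lambda(t)},$$

and for $t\ge t_1$ put $C'_t=B_t$.

This family is decreasing. To see this, let $t<t'\le t_1$, and write $r,\lambda$ and $r',\lambda'$ for the values at $t$ and $t'$. As $\zeta_{t'}\ge\zeta_t$, the gauge of $C'_{t'}$ exceeds that of $C'_t$ on $\mathbb S^k$ by at least

$$(\lambda'-\lambda)\Big(\frac1r-\zeta_t\Big)+\lambda'\Big(\frac1{r'}-\frac1r\Big)\ge\frac{\lambda'}r\Big\{\frac r{r'}-1-\eta\Big(1-\frac\lambda{\lambda'}\Big)\Big\}.$$

The right side is nonnegative, because $\eta(1-\lambda/\lambda')\le\log(r/r')\le r/r'-1$.

For $T<t_1$ we have $(1-\lambda(T))C'_T\subset C_T$. So (5.5) applies to the family $(1-\lambda(T))C'_t$, and we may let $T'\to\infty$. Since $C'_t\subset2B_t$, the shrinking factor changes $\int_T^\infty F_t(C'_t)\,dt$ by at most

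$$c\lambda(T)\int_T^\infty\{r(t)^{d+s}+|t|r(t)^d+r(t)^{d\theta}\}\,dt\le c\lambda(T)\,r(T)^{d+2s}.$$

The integral converges because its integrand is $O(t^{-(d-1)/2})$ as $t\to\infty$. By the choice of $\eta$, the bound tends to zero as $T\to-\infty$. Hence

$$\limsup_{T\to-\infty}\int_T^\infty\{F_t(C'_t)-F_t(C_t)\}\,dt\le0.$$

The integrand is nonnegative, by (5.7) for $t\le t_1$ and by the optimality of $B_t$ for $t>t_1$. Thus $C_t=B_t$ for almost all $t>t_1$. Since $t_1$ can be arbitrarily negative, $(C_t)$ is monotone and $r(t)$ is continuous, we conclude that $C_t=B_t$ for all $t$.

Step 4. *Conclusion.* By Lemma 5.2 and the subsequence criterion, $C_{n,t}\to B_t$ in probability for every $t$. The balls $B_t$ contain $0$ in their interiors and shrink to $\{0\}$ as $t\to\infty$. Hence $h_n^{-s}\widehat f_n(0)\to\infty$ and, by (2.1), $\widehat m_n/h_n\to0$ in probability.

Convergence of the level sets along a fine finite grid of levels also gives $h_n^{-s}\widehat f_n(h_nx)\to u(|x|)$ in probability, uniformly on compact subsets of $\mathbb R^d\setminus\{0\}$. This is (1.9), with $\kappa_*=\kappa d\theta\,|\mathbb B(1)|^{2/(d+1)}$. □
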